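# Recurrence of Chaotic Control Networks with Separate Sensors: A Gap in the Bit Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrence entropy bounds the bit rate needed to return a system to a set within every $\tau$ units of time, when one sensor sees the whole state. We study $N\ge2$ uncoupled agents on compact trapping regions, each with its own sensor, which must be in their targets simultaneously. Separate sensing adds nothing to the invariance entropy of a product set. We show that it can make recurrence exponentially more expensive.

Suppose that each agent has an unstable cone and that the targets are small balls of radius $\rho$. Under transversality and reachability conditions, the optimal rate with separate sensors is of order $N\log(1/\rho)/\tau$ for large $\tau$, even if they interact. A central sensor needs only a rate exponentially small in $\tau$.

For agents with an unstable cone and a uniform mixing property, we prove that there is a critical target size. Above it, an exponentially small rate suffices, with no communication between agents. Below it, every algorithm needs asymptotically at least $N\log_2\frac{N}{N-1}$ bits per deadline, which is two bits for two agents. For all but countably many target sizes, we determine the limiting number of bits per deadline and show that interaction does not reduce it. Controlled geodesic flows satisfy the assumptions and show that the constant is optimal.

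## 1 Introduction

Entropy in control measures how fast a controller must receive information in order to perform a task. For the task of keeping the state in a set, this is made precise by topological feedback entropy [1] and invariance entropy [2]. Sibai and Mallada [3] relaxed invariance to $\tau$-recurrence, which lets the state leave the set for up to $\tau$ units of time. They defined the corresponding entropy, proved that it never exceeds invariance entropy, and showed that it bounds the bit rate from below.

Part of the saving comes from the freedom to choose when to return. In [3], this choice can depend on the entire state, which a single sensor measures. Large systems seldom have such a sensor. For invariance of a product set this is harmless, since each subsystem can look after its own factor. For recurrence, the subsystems must also return at the same time. We ask how much of the saving survives when each of them is sensed separately.

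A toy model suggests the answer. Let each of two agents be in its target at each integer time independently with probability $p$, and let forcing an event of probability $\alpha$ cost $\log(1/\alpha)$ bits. A central sensor only has to exclude long stretches with no common visit, which is exponentially cheap. If $p>1/2$, separate sensors can also do this cheaply, by each promising a visit at a majority of times. If $p\le1/2$, an Erdős–Ko–Rado theorem says that two promises which force a common visit have probabilities with product at most $p^2$. They therefore cost at least two bits.

We establish this picture for differential equations, where visits are dependent, inputs change their law, and sensors may talk to each other. The agents are uncoupled, evolve on compact forward invariant sets, and share a clock. Every transmitted bit is counted.

- **Exponential separation (Theorem 2).** Assume an unstable cone, transversality and reachability. For small balls of radius $\rho$ and large $\tau$, separate sensors need a rate of order $N\log(1/\rho)/\tau$, and a fixed timetable attains this order. The rate for a central sensor decays exponentially in $\tau$.
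- **Threshold and exact limit (Theorem 3).** Assume an unstable cone and uniform mixing. Except possibly at one critical target size, either the rate decays exponentially or asymptotically at least $N\log\frac N{N-1}$ bits per deadline are needed. For all but countably many sizes, the number of bits per deadline converges. Its limit is attained with no communication between agents.
- **Sharpness (Theorem 4).** Geodesic flows with small inputs satisfy the assumptions, and the constant cannot be increased.

*Related Work:* The closest works are [3] and that of Kawan and Delvenne [4]. The latter studies invariance for uncoupled networks, including synchronization of chaos, with a channel for each subsystem and coders that know the entire state. Kawan [5] showed that on hyperbolic sets the required rate can lie below the expansion rate, and related it to escape rates. Multiple sensors have been studied mainly for linear plants [6, 7]. Communication complexity has been applied to control in [8, 9], and we use its basic fact that a transcript determines a rectangle [10].

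For independent coordinates, the bound $p^2$ is due to Tokushige and to Suda, Tanaka and Tokushige; see [11]. Chang, Liu and Liu [12] proved the version for $N$ families up to the critical bias $1-1/N$. Our Lemma 5 extends the two-family bound to adapted events. It combines the singular value method discussed in [11] with Witsenhausen's tensorization of maximal correlation [13]. Our regular measures are the standard pairs of Dolgopyat [14], and our codebooks come from the classical random covering argument, related to [15].

*Organization of the Paper:* Section 2 describes the setting. Section 3 defines distributed recurrence entropy and relates it to bit rates, and Section 4 compares it with recurrence entropy. Sections 5 and 6 provide the tools for lower and upper bounds. Section 7 treats small targets, Section 8 proves the threshold theorem, and Section 9 gives examples. Section 10 concludes.

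## 2 Preliminaries

*Notation:* Logarithms have base 2. We write $B(q,s)$ for a closed ball and $\mathrm{co}$ for the convex hull. A *box* is a product $A_1\times\dots\times A_N$ of arbitrary sets, one for each agent. A *random input* is a Borel probability measure on inputs over a bounded interval, with the $L^1$ topology.

### 2.1 System description

**Definition 1.** An *agent* is a control system
$$\dot x=f(x,u)$$
on a connected Riemannian manifold, such as $\mathbb R^n$, together with a compact set $X$ that is forward invariant under every input and a point $q\in\operatorname{int}X$. Inputs are piecewise continuous with values in a compact set $U\subset\mathbb R^m$. The map $f$ and its first two derivatives in $x$ are jointly continuous. Trajectories are written $\xi(x,u,t)=\varphi_u^t(x)$.

A *network* is the product of $N\ge2$ agents, with the maximum of their distances. We use a subscript $i$ when agents must be distinguished. The agents come from a fixed finite list, and $n$ is the largest dimension in that list. Constants $c,C>0$ depend only on the list, and not on $N$.

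Fix compact sets $Z_i\subset X_i$ containing $q_i$. For $\rho>0$, the target of size $\rho$ is
$$Q^\rho=\prod_{i=1}^N\{x\in X_i: d(x,Z_i)\le\rho\}.$$
We write $Q$ for such a target, and $N_\varepsilon(Q)$ for its closed $\varepsilon$-neighborhood in $\prod_iX_i$. This neighborhood is a box, and $N_\varepsilon(Q^\rho)\subset Q^{\rho+\varepsilon}$.

### 2.2 Recurrence entropy

**Definition 2** ([3]). A trajectory is *$(T,\varepsilon,\tau,Q)$-recurrent* if it meets $N_\varepsilon(Q)$ during every interval $[t,t+\tau]\subset[0,T]$.

We also use this term for trajectories that start outside $Q$. Let $r_{\rm rec}(T,\varepsilon,\tau,Q)$ be the least number of inputs such that every $x\in Q$ has a $(T,\varepsilon,\tau,Q)$-recurrent trajectory under one of them. Set
$$h_{\rm rec}(\varepsilon,\tau,Q)=\limsup_{T\to\infty}\frac1T\log r_{\rm rec}(T,\varepsilon,\tau,Q),\qquad h_{\rm rec}(\tau,Q)=\sup_{\varepsilon>0}h_{\rm rec}(\varepsilon,\tau,Q).\tag{1}$$

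## 3 Distributed $\tau$-Recurrence Entropy

### 3.1 Box covers and entropy

**Definition 3.** Let $r_{\rm dis}(T,\varepsilon,\tau,Q)$ be the least number of boxes covering $Q$ such that, for each box, one input makes all trajectories from that box $(T,\varepsilon,\tau,Q)$-recurrent. The *distributed recurrence entropies* $h_{\rm dis}(\varepsilon,\tau,Q)$ and $h_{\rm dis}(\tau,Q)$ are defined as in (1), with $r_{\rm dis}$ in place of $r_{\rm rec}$.

### 3.2 Entropy and data rates

In a *distributed algorithm*, sensor $i$ observes the trajectory of agent $i$ exactly. The sensors write bits on a transcript that all sensors and controllers can read. The bits already written determine who writes next and when, so timing carries no free information. Each bit is a function of the transcript and the writer's observations so far. The inputs at time $t$ are functions of $t$ and the transcript at that time.

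The *bit rate* is $\limsup_{T\to\infty}\#\mathrm{bits}(T)/T$, where $\#\mathrm{bits}(T)$ is the largest number of bits written during $[0,T]$ over initial states in $Q$. The algorithm *enforces $\tau$-recurrence* if every trajectory from $Q$ meets $Q$ in every interval $[t,t+\tau]$.

Let $R_{\rm dis}(\tau,Q)$ be the infimum of the rates of such algorithms. Define $R_{\rm loc}(\tau,Q)$ likewise for *local* algorithms, in which sensor $i$ and controller $i$ use only the bits of sensor $i$. Define $R_{\rm cen}(\tau,Q)$ likewise for one sensor that observes the whole network.

**Proposition 1.** We have $h_{\rm rec}\le h_{\rm dis}\le R_{\rm dis}\le R_{\rm loc}$ and $h_{\rm rec}\le R_{\rm cen}$.

*Proof.* The first and third inequalities hold by definition. For the second, fix an algorithm and a time $T$. A transcript determines whether another bit arrives by time $T$. The possible transcripts at time $T$ are therefore prefix-free, and there are at most $2^{\#\mathrm{bits}(T)}$ of them.

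Such a transcript $w$ determines the inputs on $[0,T]$. With these inputs fixed, the observations of sensor $i$ depend only on $x_i(0)$. Let $A_i$ be the set of values of $x_i(0)$ for which sensor $i$ would write each of its bits in $w$. By induction on the bits, the initial states producing $w$ form the box $\prod_iA_i$. Hence $r_{\rm dis}\le2^{\#\mathrm{bits}(T)}$. The same count gives the last inequality, as in [3]. ∎

## 4 Relation between Distributed, Recurrence, and Invariance Entropy

The case $\tau=0$ is invariance. The initial states that a given input keeps in $N_\varepsilon(Q)$ form a box, so $h_{\rm dis}(0,Q)$ equals the invariance entropy. For $\tau>0$, the extra cost is at most that of announcing the return times. This needs no assumption on the dynamics.

**Theorem 1.** Let $F$ bound $|f_i|$ on $X_i\times U_i$ for all $i$. For $\varepsilon,\tau>0$ and every integer $m\ge1$,
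$$h_{\rm dis}(\varepsilon+F\tau/m,\tau,Q)\le h_{\rm rec}(\varepsilon,\tau,Q)+\frac{2\log m}{\tau}.$$

*Proof.* Put $\delta=\tau/m$ and $\varepsilon'=\varepsilon+F\delta$. Take a $(T,\varepsilon,\tau,Q)$-recurrent trajectory from $Q$. Set $s_0=0$. As long as $s_j\le T-\tau$, let $s_{j+1}$ be the last multiple of $\delta$ in $(s_j,s_j+\tau]$ at which the state lies in $N_{\varepsilon'}(Q)$. It exists because every time in $[s_j,s_j+\tau]$ is within $\delta$ of a multiple of $\delta$ in $(s_j,s_j+\tau]$.

By maximality, $s_{j+2}>s_j+\tau$. The sequence thus has at most $2T/\tau+1$ steps, and at most $m^{2T/\tau+1}$ sequences can occur.

For a fixed input and sequence, the initial states whose trajectories lie in $N_{\varepsilon'}(Q)$ at all times $s_j$ form a box. These trajectories are $(T,\varepsilon',\tau,Q)$-recurrent. Therefore
$$r_{\rm dis}(T,\varepsilon',\tau,Q)\le m^{2T/\tau+1}\,r_{\rm rec}(T,\varepsilon,\tau,Q).\qquad∎$$

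## 5 Window Lemma

In this section, we reduce lower bounds on $h_{\rm dis}$ to a question about one simultaneous visit. Some instability is necessary, since agents that can rest at stable equilibria inside their targets need no sustained communication.

**Assumption 1 (Unstable cone).** There is a closed set $\mathcal C$ of tangent vectors over $X$, each fiber $\mathcal C(x)$ being a nonempty union of lines through the origin, with the following properties.

1. $D\varphi_u^t\,\mathcal C\subset\mathcal C$ for all $u$ and $t\ge0$.
2. There is $t_0>0$ such that, for all $u$, all $t\ge t_0$ and all unit vectors $v\in\mathcal C(x)$,
$$|D\varphi_u^t v|\ge2,\qquad \|D\varphi_u^t(x)\|\le\tfrac12|D\varphi_u^tv|^2.$$
3. Some $C^2$ arc through $q$ is tangent to $\mathcal C$.

We choose the unit of time so that $t_0=1$ works for all agents. Let $\Lambda\ge1$ bound $D\varphi_u^t$, its inverse and its covariant derivative on $X$, for all $u$ and $t\in[0,1]$. Fix $K\ge\Lambda$ bounding the curvature of the arc through $q$, and fix $D\ge\Lambda(K+1)$.

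**Definition 4.** A *regular measure* is a probability measure on a $C^2$ arc in $X$ that is tangent to $\mathcal C$ and has curvature at most $K$. The logarithm of its density is required to be $D$-Lipschitz in arclength. It is *$\ell$-standard* if the length of the arc lies in $[\ell,2\ell]$, and *standard* if it is $1$-standard.

Arcs may cross themselves. A *piece* is a closed subinterval of the parameter interval, with the conditional measure.

**Lemma 1.** Suppose Assumption 1 holds. Let $\nu$ be regular of length $L$, let $u$ be an input, and let $p\in\mathbb N$. The image of $\nu$ under $\varphi_u^p$ is regular, of length at least $2^pL$.

If $2^pL\ge\ell$, then $\nu$ can be cut into finitely many pieces whose images at time $p$ are $\ell$-standard. At times in $[a,a+1]$, for an integer $0\le a\le p$, each piece has length at most $2\Lambda\ell\,2^{a-p}$.

*Proof.* Let $\gamma$ be the arclength parametrization, and put $\beta=\varphi_u^1\circ\gamma$ and $J=|\beta'|\ge2$. The covariant acceleration satisfies $|\beta''|\le\|D\varphi_u^1\|K+\Lambda$. So the curvature of $\beta$ is at most $|\beta''|/J^2\le K/2+\Lambda/4\le K$.

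Also $|(\ln J)'|\le|\beta''|/J\le D/2$. The new density is the old one divided by $J$, and arclength has at least doubled. Its logarithm is therefore again $D$-Lipschitz.

Iterate, and cut the final arc into lengths in $[\ell,2\ell]$. Lengths at least halve with each unit step backward, and they grow by a factor of at most $\Lambda$ within a step. ∎

For $\ell>0$ and $g\in\mathbb N$, define
$$\pi_{\ell,g}(\rho)=\sup\prod_{i=1}^N\nu_i(A_i).\tag{2}$$
The supremum is over $\ell$-standard measures $\nu_i$, inputs $u$, times $T\ge g$ and compact sets $A_i\subset X_i$ such that every trajectory from $\prod_iA_i$ under $u$ meets $Q^\rho$ during $[g,T]$. We call such data a *witness*. Since $T$ is unrestricted, $\pi_{\ell,g}$ does not involve the deadline.

**Lemma 2 (Window Lemma).** Suppose all agents satisfy Assumption 1. Let $\rho,\varepsilon,\delta,\tau>0$, and let $k\in\mathbb N$ satisfy $2\Lambda\ell2^{-k}\le\delta$. Then
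$$h_{\rm dis}(\varepsilon,\tau,Q^\rho)\ge\frac{\log\big(1/\pi_{\ell,g}(\rho+\varepsilon+\delta)\big)}{\tau+g+k+1}.$$

*Proof.* Write $Q=Q^\rho$, $\pi=\pi_{\ell,g}(\rho+\varepsilon+\delta)$ and $p=g+\lceil\tau\rceil+k$. Suppose that an input $u$ makes all trajectories from a compact box $A$ $(mp,\varepsilon,\tau,Q)$-recurrent. We claim that
$$\prod_i\nu_i(A_i)\le\pi^m\quad\text{for all $\ell$-standard }\nu_i.\tag{3}$$

This is trivial for $m=0$. For $m\ge1$, cut each $\nu_i$ by Lemma 1 at time $p$. Let $B_i$ be the union of the pieces that meet $A_i$. During $[0,g+\tau]$, every trajectory from $\prod_iB_i$ is within $\delta$ of a trajectory from $A$. It therefore meets $Q^{\rho+\varepsilon+\delta}$ during $[g,g+\tau]$, and so $\prod_i\nu_i(B_i)\le\pi$.

Choose a piece of $\nu_i$ on which $A_i$ has the largest conditional measure, and let $\nu_i'$ be its image at time $p$. Then
$$\nu_i(A_i)\le\nu_i(B_i)\;\nu_i'\big(\varphi_{u_i}^p(A_i)\big).$$
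The induction hypothesis applies to the box $\prod_i\varphi_{u_i}^p(A_i)$ and the shifted input. This proves (3).

Now let $\mu_i$ be normalized arclength on a short part of the arc through $q_i$, so that $\mu=\prod_i\mu_i$ is a probability measure on $Q$. There is $p_0\in\mathbb N$ such that, under any input, the image of each $\mu_i$ at time $p_0$ is a mixture of $\ell$-standard measures.

Recurrence is a closed condition, so the boxes in Definition 3 may be taken compact. By (3), each has $\mu$-measure at most $\pi^{\lfloor(T-p_0)/p\rfloor}$. Hence $r_{\rm dis}\ge\pi^{-\lfloor(T-p_0)/p\rfloor}$, which gives the bound. ∎

## 6 Algorithm for Enforcing Recurrence

### 6.1 Algorithm description

All our upper bounds use one block code, applied either to each agent or to the whole network. Its data are a period $P$, a closed set $\mathcal G$ of continuous paths $[0,P]\to X$, a tolerance $\delta>0$, and a finite codebook of inputs on $[0,MP]$.

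**Algorithm 1.** At each multiple of $MP$:

1. The sensor measures the state.
2. It finds a codeword whose trajectory is, on each of the next $M$ periods, within $\delta$ of a path in $\mathcal G$.
3. It sends the index of that codeword, and the controller applies the codeword.

### 6.2 Algorithm guarantees

**Lemma 3.** Suppose a random input $v$ on $[0,P]$ satisfies
$$\Pr[\xi(x,v,\cdot)\in\mathcal G]\ge\alpha>0\quad\text{for all }x\in X.$$
For every $\delta>0$ and $R>\log(1/\alpha)/P$, there are $M$ and a codebook for which step 2 always succeeds and the bit rate is at most $R$.

*Proof.* Concatenate $M$ independent copies of $v$. From any fixed state, all $M$ periods lie in $\mathcal G$ with probability at least $\alpha^M$.

By Grönwall's inequality, trajectories in $X$ under a common input separate by a factor of at most $e^{Lt}$, for some $L$. Take a $\delta e^{-LMP}$-net of $X$ with at most $e^{aM}$ points, where $a$ does not depend on $M$.

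Draw $S=\lceil(aM+1)\alpha^{-M}\rceil$ concatenations independently. The probability that some net point is served by none of them is at most $e^{aM}(1-\alpha^M)^S<1$. So some draw serves every net point, and hence every state up to the tolerance $\delta$. Finally, $\lceil\log S\rceil/(MP)\to\log(1/\alpha)/P$. ∎

The resulting algorithm is deterministic and succeeds from every initial state.

## 7 Entropy Bounds for Small Targets

In this section $Z_i=\{q_i\}$, so the targets are balls.

**Assumption 2 (Transversality).** $\mathrm{co}\,f(q,U)\cap\mathcal C(q)=\emptyset$.

This prevents an input from sliding a whole unstable arc through the target.

**Assumption 3 (Reachability).** There are $t_1,c>0$ and a random input $v$ on $[0,t_1]$ such that $\Pr[\xi(x,v,t_1)\in B(q,s)]\ge cs^n$ for all $x\in X$ and $s\le1$.

We may increase $t_1$ by prepending any input, so we take it common to all agents.

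**Theorem 2 (Exponential separation).** Suppose all agents satisfy Assumptions 1–3. There are $C,\rho_0>0$, independent of $N$, such that the following hold for $\rho\le\rho_0$ and $\tau\ge2t_1$.

1. $\displaystyle h_{\rm dis}(\tau,Q^\rho)\ge h_{\rm dis}(\rho/2,\tau,Q^\rho)\ge N\,\frac{\frac12\log(1/\rho)-C}{\tau+C\log(1/\rho)}$.
2. $\displaystyle R_{\rm loc}(\tau,Q^\rho)\le N\,\frac{n\log(1/\rho)+C}{\tau}$.
3. If $\tau\ge\tau_*:=(C/\rho^n)^N$, then $R_{\rm cen}(\tau,Q^\rho)\le Ce^{-\tau/\tau_*}$.

Part 1 uses only Assumptions 1 and 2. Its proof needs two lemmas.

**Lemma 4.** Under Assumptions 1 and 2, every regular measure $\nu$ of length $L$, every input $u$ and every $s>0$ satisfy
$$\nu\{x:\xi(x,u,t)\in B(q,s)\text{ for some }t\in[0,1]\}\le\frac{Cs}{\min(L,1)}.$$

*Proof.* Use normal coordinates at $q$. By Assumption 2 and compactness,
$$|av+bw|\ge c(a+b)$$
for all $a,b\ge0$, all unit $v\in\mathcal C(q)$ and all $w\in\mathrm{co}\,f(q,U)$. Fix a small $\theta>0$. We may assume $s\le\theta$, since otherwise the bound holds with $C=1/\theta$.

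Consider arclength parameters $\sigma,\sigma'$ with $|\sigma-\sigma'|\le\theta$. Suppose their trajectories are in $B(q,s)$ at times $t,t'\in[0,1]$ respectively, with $t\le t'\le t+\theta$. Let $a$ be the length at time $t$ of the arc between them, so that $|\sigma-\sigma'|/\Lambda\le a\le\Lambda\theta$.

This arc is tangent to the closed set $\mathcal C$, has bounded curvature, and lies within $O(\theta)$ of $q$. Its chord is therefore $a(v+o(1))$ for a unit vector $v\in\mathcal C(q)$. Between $t$ and $t'$, the second point moves by $(t'-t)(w+o(1))$ for some $w\in\mathrm{co}\,f(q,U)$. Both errors tend to zero uniformly with $\theta$.

The sum of the two vectors joins two points of $B(q,s)$. For small $\theta$ this gives $ca/2\le2s$, and thus $|\sigma-\sigma'|\le Cs$.

If $L\le1$, split both the parameter interval and $[0,1]$ into $\lceil1/\theta\rceil$ equal parts. Each pair of parts contributes a parameter set of diameter at most $Cs$, and the density is at most $C/L$. If $L>1$, first cut the arc into lengths in $[1/2,1]$. ∎

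**Lemma 5 (Cross-intersection for adapted events).** Consider two finite rooted trees, with all leaves at the same depth, and a random root-to-leaf path in each. Some non-root nodes are marked. Suppose that from every node, the next node is marked with conditional probability at most $p\le1/2$.

Let $\mathcal A$ and $\mathcal B$ be sets of paths in the two trees. If every path in $\mathcal A$ and every path in $\mathcal B$ are both marked at some common level, then $\Pr(\mathcal A)\Pr(\mathcal B)\le p^2$.

*Proof.* We couple the paths level by level. At a pair of nodes, let $a,b\le p$ be the probabilities that the next nodes are marked. Since $a+b\le1$, we can choose indicators $I,I'$ with means $a,b$ that are never both 1. Given $(I,I')$, choose the next nodes independently, each from its own law conditioned on its own indicator.

Let $\Delta,\Delta'$ be centered functions of the two next nodes. Then $\mathbb E[\Delta\Delta']=\mathbb E\big[\mathbb E(\Delta|I)\,\mathbb E(\Delta'|I')\big]$. The two factors are multiples of $I-a$ and $I'-b$, whose covariance is $-ab$. Hence
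$$|\mathbb E[\Delta\Delta']|\le\sqrt{\frac{ab}{(1-a)(1-b)}}\,\|\Delta\|_2\|\Delta'\|_2\le\lambda\|\Delta\|_2\|\Delta'\|_2,\qquad\lambda=\frac p{1-p}.\tag{4}$$

Given the joint past, each path keeps its original transition law. The Doob martingales of $1_{\mathcal A}$ and $1_{\mathcal B}$ are therefore martingales for the joint filtration. Their covariance is the sum over levels of the expected products of their increments. Apply (4) conditionally at each level, and then the Cauchy–Schwarz inequality. With $\alpha=\Pr(\mathcal A)$ and $\beta=\Pr(\mathcal B)$, this gives
$$|\mathrm{Cov}(1_{\mathcal A},1_{\mathcal B})|\le\lambda\sqrt{\alpha(1-\alpha)\beta(1-\beta)}.$$

The coupled paths are never marked at the same level, so the covariance equals $-\alpha\beta$. Hence
$$\sqrt{\alpha\beta}\le\lambda\sqrt{(1-\alpha)(1-\beta)}\le\lambda\big(1-\sqrt{\alpha\beta}\big),$$
and $\sqrt{\alpha\beta}\le\lambda/(1+\lambda)=p$. ∎

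*Proof of Theorem 2.* **Part 1.** Put $\ell=\sqrt\rho$ and $m=\lceil\log(1/\rho)\rceil$. Take a witness for $\pi_{\ell,0}(2\rho)$ with all $A_i$ nonempty.

For each agent, use Lemma 1 repeatedly to build a tree of nested pieces of $\nu_i$, in which pieces of level $j$ are $\ell$-standard at time $jm$. Stop at a common level $J\ge1$ with $Jm\ge T$. Mark a piece of level $j+1$ if one of its trajectories visits $B(q_i,2\rho)$ during $[jm,(j+1)m]$.

Suppose that this visit occurs during $[jm+a,jm+a+1]$, where $0\le a<m$. At that moment the whole piece lies in $B(q_i,s_a)$, with $s_a=2\rho+2\Lambda\ell2^{a-m}$. At time $jm+a$, its parent is regular of length at least $2^a\ell$. By Lemma 4, the conditional probability of a mark is at most
$$C\sum_{a=0}^{m-1}s_a\Big(1+\frac{2^{-a}}\ell\Big)\le C\Big(2\rho m+\frac{4\rho}\ell+2\Lambda\ell+2\Lambda m2^{-m}\Big)\le C'\sqrt\rho=:p.$$
Choose $\rho_0$ so that $p\le1/2$.

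For $i\ne i'$, take a leaf meeting $A_i$ and a leaf meeting $A_{i'}$. Choose points of these sets on the two leaves, and complete them to a point of the box. Its trajectory meets $Q^{2\rho}$ by time $T$, so the two paths are marked at a common level.

Lemma 5 now gives $\nu_i(A_i)\nu_{i'}(A_{i'})\le p^2$. Multiplying over the cyclic pairs $(i,i+1)$ yields $\pi_{\ell,0}(2\rho)\le p^N$. Apply Lemma 2 with $g=0$, $\varepsilon=\delta=\rho/2$ and $k=\lceil\log(4\Lambda/\sqrt\rho)\rceil$.

**Part 2.** Apply Lemma 3 to each agent with $P=\tau$ and $\delta=\rho/2$. Let $\mathcal G$ consist of the paths ending in $B(q_i,\rho/2)$, so that we can take $\alpha=c(\rho/2)^n$. The network is then in $Q^\rho$ at every multiple of $\tau$.

**Part 3.** Put $m=\lfloor\tau/(2t_1)\rfloor$ and $\beta=(c(\rho/2)^n)^N$. Apply Lemma 3 to the whole network with $P=mt_1$ and $\delta=\rho/2$. Let $\mathcal G$ consist of the paths meeting $Q^{\rho/2}$. Independent copies of the inputs in Assumption 3 give $\alpha\ge1-e^{-\beta m}$.

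Every interval of length $\tau$ contains a whole period, so
$$R_{\rm cen}\le\frac{-\log(1-e^{-\beta m})}{mt_1}.$$
For a suitable $C$ we have $\beta m\ge\tau/\tau_*\ge1$. The right side is then at most $2e^{-\tau/\tau_*}/t_1$. ∎

Together with Theorem 1, this also determines the order of the recurrence entropy of [3] for large networks. A central sensor gains more than a constant factor over a timetable only once the deadline is exponentially long in $N$.

**Corollary 1.** Under Assumptions 1–3, there are $c,C,N_0,\rho_1>0$ such that, for $N\ge N_0$, $\rho\le\rho_1$ and $\log(1/\rho)\le\tau\le\rho^{-cN}$,
$$c\,\frac{N\log(1/\rho)}\tau\le h_{\rm rec}(\tau,Q^\rho)\le R_{\rm loc}(\tau,Q^\rho)\le C\,\frac{N\log(1/\rho)}\tau.$$

*Proof.* Part 2 gives the upper bound. In this range, part 1 is at least $c_1N\log(1/\rho)/\tau$ for some $c_1>0$. Apply Theorem 1 with $\varepsilon=\rho/4$ and $m=\lceil4F\tau/\rho\rceil$. For small $\rho$, this loses at most $2(cN+2)\log(1/\rho)/\tau$. Take $c=c_1/8$ and $N_0=2/c$. ∎

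## 8 Bits per Deadline

We now allow arbitrary compact sets $Z_i$ and targets of any size. Assumptions 2 and 3 are replaced by the following.

**Assumption 4 (Uniform mixing).** For every $\eta>0$:

(a) There is $g_0$ such that, for every input, any two standard measures can be coupled so that, with probability at least $1-\eta$, the two trajectories are within $\eta$ of each other for all $t\ge g_0$.

(b) There are $t_2$ and a random input $v$ on $[0,t_2]$ such that, for every $x\in X$, the law of $\xi(x,v,t_2)$ is within $\eta$ in total variation of a mixture of standard measures.

Part (a) is loss of memory. Part (b) says that a dither can spread any state along unstable arcs.

The quantity $\pi_{1,g}(\rho)$ in (2) is nonincreasing in $g$ and nondecreasing in $\rho$. Set
$$\pi(\rho)=\lim_{g\to\infty}\pi_{1,g}(\rho),\qquad b_N=N\log\frac N{N-1},\qquad\rho_c=\inf\{\rho>0:\pi(\rho)>2^{-b_N}\}.$$
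We have $\rho_c<\infty$, since $Q^\rho=\prod_iX_i$ for large $\rho$.

**Theorem 3 (Threshold and exact limit).** Suppose all agents satisfy Assumptions 1 and 4.

1. If $\rho>\rho_c$, there is $\gamma>0$ such that $R_{\rm loc}(\tau,Q^\rho)\le e^{-\gamma\tau}$ for all large $\tau$.
2. If $0<\rho<\rho_c$, then $\liminf_{\tau\to\infty}\tau\,h_{\rm dis}(\tau,Q^\rho)\ge b_N$.
3. For all but countably many $\rho>0$,
$$\lim_{\tau\to\infty}\tau\,h_{\rm dis}(\tau,Q^\rho)=\lim_{\tau\to\infty}\tau R_{\rm dis}(\tau,Q^\rho)=\lim_{\tau\to\infty}\tau R_{\rm loc}(\tau,Q^\rho)=\log\frac1{\pi(\rho)}.$$
This value lies in $\{0\}\cup[b_N,\infty]$.

We first show that an agent can imitate its part of a witness without knowing its state.

**Lemma 6.** Under Assumptions 1 and 4, for every $\eta>0$ there is $g\in\mathbb N$ with the following property. Let $\nu$ be standard, $u$ an input, $A\subset X$ compact and $T\ge g$. Call a path on $[0,T]$ *good* if it is within $\eta$ on $[g,T]$ of some trajectory from $A$ under $u$.

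Then there is a random input $w$ such that, for every $x\in X$, the path $\xi(x,w,\cdot)$ is good with probability at least $\nu(A)-2\eta$.

*Proof.* Take $g_0,t_2,v$ from Assumption 4. We may increase both times to integers, prepending an input to $v$. Put $g=t_2+g_0$. Let $w$ equal $v$ before time $t_2$ and $u$ afterwards.

Put $A'=\varphi_u^{t_2}(A)$. By Lemma 1, the image of $\nu$ at time $t_2$ is a mixture of standard measures. One of them gives $A'$ mass at least $\nu(A)$.

Let $A''$ be the compact set of states whose trajectory under the shifted input is within $\eta$ on $[g_0,T-t_2]$ of a trajectory from $A'$. By (a), every standard measure gives $A''$ mass at least $\nu(A)-\eta$. By (b), $\xi(x,v,t_2)\in A''$ with probability at least $\nu(A)-2\eta$. ∎

The lemma remains true for any larger $g$, so one value serves all agents.

*Proof of Theorem 3.* We first prove that, for $0<\rho'<\rho<\rho''$,
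$$\log\frac1{\pi(\rho'')}\le\liminf_{\tau\to\infty}\tau\,h_{\rm dis}(\tau,Q^\rho)\le\limsup_{\tau\to\infty}\tau R_{\rm loc}(\tau,Q^\rho)\le\log\frac1{\pi(\rho')}.\tag{5}$$
For the first inequality, apply Lemma 2 with $\ell=1$ and $\varepsilon=\delta=(\rho''-\rho)/2$. Let $\tau\to\infty$, and then $g\to\infty$. The second inequality follows from Proposition 1.

For the third, we may assume $\pi(\rho')>0$. Take $\eta<\min\{(\rho-\rho')/2,\ \pi(\rho')/(2N+1)\}$, and take $g$ from Lemma 6. Since $\pi_{1,g}\ge\pi$, there is a witness for $\pi_{1,g}(\rho')$ with $\prod_i\nu_i(A_i)\ge\pi(\rho')-\eta$. Let $T>0$ be its horizon.

Lemma 6 gives random inputs $w_i$ that make agent $i$ good, from any state, with probability at least $\alpha_i=\nu_i(A_i)-2\eta>0$. Moreover,
$$\prod_i\alpha_i\ge\pi(\rho')-(2N+1)\eta.\tag{6}$$
If every agent is within $\eta$ of a good path during a common slot of length $T$, the network meets $Q^{\rho'+2\eta}\subset Q^\rho$ in that slot.

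For $\tau\ge2T$, apply Lemma 3 to each agent with $P=\tau-T$ and $\delta=\eta$. Let $\mathcal G$ consist of the paths that are good on $[0,T]$. Every interval of length $\tau$ contains the first slot of some period. Thus
$$R_{\rm loc}(\tau,Q^\rho)\le\frac1{\tau-T}\sum_i\log\frac1{\alpha_i}.$$
Letting $\tau\to\infty$ and then $\eta\to0$ completes the proof of (5).

**Part 1.** Choose $\rho'<\rho$ with $\pi(\rho')>(1-1/N)^N$. By (6), we have $\prod_i\alpha_i>(1-1/N)^N$ for small $\eta$. The inequality of arithmetic and geometric means gives $\sum_i\alpha_i>N-1$. So there is $\theta>0$ with
$$\sum_i(1-\alpha_i+\theta)<1.\tag{7}$$

Let a period now consist of $m=\lfloor\tau/(2T)\rfloor$ slots of length $T$. For agent $i$, let $\mathcal G_i$ be the closed set of paths that fail to be good in at most $(1-\alpha_i+\theta)m$ slots.

Use an independent copy of $w_i$ in each slot. Given the past, each slot is good with probability at least $\alpha_i$. By the Azuma–Hoeffding inequality, $\mathcal G_i$ has probability at least $1-e^{-2\theta^2m}$ from every state.

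By (7), any $N$ paths chosen from $\mathcal G_1,\dots,\mathcal G_N$ are all good in some common slot. Every interval of length $\tau$ contains a whole period. Applying Lemma 3 to each agent with $\delta=\eta$ gives
$$R_{\rm loc}(\tau,Q^\rho)\le\frac{-N\log(1-e^{-2\theta^2m})}{mT},$$
which decays exponentially in $\tau$.

**Part 2.** Use (5) with $\rho<\rho''<\rho_c$.

**Part 3.** The monotone function $\pi$ is continuous outside a countable set. At a continuity point, (5) and Proposition 1 give the three limits. If their value is below $b_N$, continuity gives $\rho>\rho_c$, and part 1 shows that the value is zero. ∎

**Remark 1.** If $Z_i=\{q_i\}$ and Assumption 2 also holds, part 1 of Theorem 2 implies $\rho_c>0$. Both regimes then occur as the target grows.

## 9 Illustrative Example

Let $G=\mathrm{PSL}(2,\mathbb R)$, and let $\Gamma$ be a torsion-free cocompact lattice. Then $X=\Gamma\backslash G$ is the unit tangent bundle of a closed hyperbolic surface. Let $\mu$ be its invariant probability measure, and put
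$$H=\begin{pmatrix}1/2&0\\0&-1/2\end{pmatrix},\qquad E=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad a_t=e^{tH},\qquad n_s=e^{sE}.$$
Use the left-invariant metric in which $E,H,E^{\top}$ are orthonormal. Consider the agent
$$\dot x=x(H+u),\qquad u\in U,\tag{8}$$
where $U$ is a compact subset of the $\kappa$-ball of the Lie algebra and contains the segment $[-\kappa,\kappa]E$.

For $u=0$ this is the geodesic flow $x\mapsto xa_t$, which is mixing for $\mu$. We use the identity $a_{-t}n_sa_t=n_{se^t}$. We also use Furstenberg's theorem [16] that $\mu$ is the only invariant probability measure of the horocycle flow $x\mapsto xn_s$.

**Theorem 4.** For all sufficiently small $\kappa>0$ and every $q\in X$, the agent (8) satisfies Assumptions 1, 2 and 4. If $U$ is the whole $\kappa$-ball, it also satisfies Assumption 3.

Moreover, for every $N\ge2$ and $b>b_N$, there are a network of $N$ agents of the form (8), satisfying Assumptions 1 and 4, and sets $Z_i$ such that, for all small $\rho>0$,
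$$b_N\le\liminf_{\tau\to\infty}\tau\,h_{\rm dis}(\tau,Q^\rho)\le\limsup_{\tau\to\infty}\tau R_{\rm loc}(\tau,Q^\rho)\le b.$$

*Proof.* Trajectories have the form $x\,g(t)$, where $\dot g=g(H+u)$ and $g(0)$ is the identity.

**Assumptions 1 and 2.** In the chosen frame, tangent vectors satisfy
$$(\dot v_+,\dot v_0,\dot v_-)=(v_+,0,-v_-)+O(\kappa)|v|.$$
For small $\kappa$, the cone $v_0^2+v_-^2\le v_+^2$ is invariant. Its vectors grow by a factor of at least $e^{(1-O(\kappa))t}/\sqrt2$, while $\|D\varphi_u^t\|\le e^{(1+O(\kappa))t}$. The cone contains the horocycle direction $E$, and it contains no vector $H+u$ with $|u|\le\kappa$. This step applies equally to every agent whose vector fields are uniformly $C^1$-close to $xH$.

**Assumption 4(b).** For an input $\omega(t)E$,
$$g(t)=a_tn_{\sigma(t)},\qquad\dot\sigma=\sigma+\omega,\quad\sigma(0)=0.\tag{9}$$
Take $\omega$ constant and uniform on $[-\kappa,\kappa]$. The state at time $t$ is uniform on a horocycle arc of length $2\kappa(e^t-1)$. For large $t$, this is a mixture of standard measures.

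**Assumption 4(a).** We first remove the input. For the row equation $\dot y=y(H+u)$ in $\mathbb R^2$, a cone of aperture $O(\kappa)$ about the first axis is forward invariant. A similar cone about the second axis is backward invariant. Take the solution starting at $(1,0)$, and a solution that stays in the second cone for all $t\ge0$. The latter exists by compactness.

Let $Y(t)=Y(0)g(t)$ have these rows, with the second scaled so that $\det Y=1$. Define $s(t)$ by $e^{s(t)/2}=Y_{11}(t)$, and put $\beta(t)=a_{-s(t)}Y(t)$. Then
$$g(t)=\beta(0)^{-1}a_{s(t)}\beta(t),$$
where $s(t)\ge t/2$ and $\beta(t)$ is within $O(\kappa)$ of the identity.

It therefore suffices to couple, under the geodesic flow, two standard measures translated by $\beta(0)^{-1}$. Their arcs have uniformly bounded curvature and unit tangents with $|v_+|\ge1/2$. Their densities are uniformly log-Lipschitz.

Fix a small $\theta>0$, and cut both arcs into lengths in $[\theta,2\theta]$. Near the identity, elements of $G$ have smooth coordinates $n_sp$, with $p$ upper triangular. A piece starting at $y$ thus has the form $\{y\,n_s\,p(s)\}$. Here $s$ ranges over an interval of length comparable to $\theta$, its law is within $O(\theta)$ of uniform in total variation, and $p(s)$ is within $O(\theta)$ of the identity.

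The conjugate $a_{-t}p(s)a_t$ stays within $O(\theta)$ of the identity for all $t\ge0$. Up to errors $O(\theta)$, it remains to couple the uniform measures on two horocycle arcs of length comparable to $\theta$.

Flow these arcs for a long time, depending only on $\theta$. By unique ergodicity, the uniform measures on the resulting long arcs are weakly close to $\mu$, uniformly in the arcs. By Strassen's coupling theorem [17], they have a coupling $(z,z')$ such that, with probability at least $1-\theta$, we have $z'=zh$ with $h$ within $\theta$ of the identity.

Since the arcs are long, multiplying either point by $n_s$, with $s$ independent and uniform on $[0,1]$, changes its law by at most $\theta$ in total variation. Write $hn_s=n_{\psi(s)}p(s)$. On $[0,1]$, the map $\psi$ is $O(\theta)$-close to the identity in $C^1$, and $p(s)$ is within $O(\theta)$ of the identity. Given $(z,h)$, the law of $\psi(s)$ is therefore within $O(\theta)$ of uniform.

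The points $z'n_s=zn_{\psi(s)}p(s)$ and $zn_{\psi(s)}$ stay within $O(\theta)$ of each other forever. Correcting the marginals costs probability $O(\theta)$. Taking $\theta$ small proves (a).

**Assumption 3.** Let $U$ be the ball. The map $u\mapsto e^{H+u}$ is a local diffeomorphism at $0$, because $\operatorname{ad}H$ has real eigenvalues. Apply a uniformly random constant input for one time unit. From any $x$, the resulting law dominates $c\mu$ on a ball of fixed radius about $xa_1$.

Next apply zero input for a long fixed time. By mixing and compactness, the state reaches a fixed small ball about $qa_{-1}$ with probability bounded below uniformly in $x$. One more random constant input gives a law that dominates a positive multiple of $\mu$ near $q$.

**Sharpness.** Take $U=[-\kappa,\kappa]E$. Let the surface be a cyclic cover of degree $N$ of another closed hyperbolic surface. A generator $S$ of the deck group acts freely and isometrically on $X$, and commutes with right translations.

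Choose a compact fundamental domain $W$ for this action, with $\mu(W)=1/N$. Let every $Z_i$ equal $Z=\{x:d(x,W)\ge\zeta\}$. Since $\mu(Z)\to1-1/N$ as $\zeta\to0$, we can fix $\zeta>0$ with $N\log(1/\mu(Z))\le b$. Take $\kappa<\zeta/3$ small, and let $\rho<\zeta/3$.

The measure $\mu$ is a mixture of uniform measures on unit horocycle arcs, which are standard. Hence, for every $g$, some standard measure gives $Za_{-g}$ mass at least $\mu(Z)$. Using zero inputs and $T=g$, we obtain
$$\pi(\rho)\ge\mu(Z)^N.\tag{10}$$

For an upper bound, let $\eta<\zeta/3$, and take a witness for $\pi_{1,g}(\rho)$ with $g\ge g_0(\eta)$. Let $A_i'$ be the set of states whose trajectory under $u_i$ is within $\eta$ on $[g,T]$ of a trajectory from $A_i$. By Assumption 4(a), $\mu(A_i')\ge\nu_i(A_i)-\eta$. Every trajectory from $\prod_iA_i'$ meets $Q^{\rho+\eta}$.

Write $u_i=\omega_iE$ and $s_i=\int_0^\infty e^{-t}\omega_i(t)\,dt$. By (9),
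$$g_i(t)=n_{s_i}a_tn_{w_i(t)},\qquad|w_i(t)|\le\kappa.$$
Draw $z$ from $\mu$, and start agent $i$ at $x_i=S^iz\,n_{-s_i}$. Each $x_i$ has law $\mu$, and agent $i$ stays within $\kappa$ of $S^iza_t$.

At every time, one of the points $S^iza_t$ lies in $W$. That agent is at distance at least $\zeta-\kappa>\rho+\eta$ from $Z$. So $(x_1,\dots,x_N)$ never lies in $\prod_iA_i'$, and
$$\sum_i\big(1-\mu(A_i')\big)\ge1.$$
This is an analogue of the critical-bias inequality in [12]. It gives $\prod_i\nu_i(A_i)\le(1-1/N+\eta)^N$.

Letting $\eta\to0$, we obtain $\pi(\rho)\le2^{-b_N}$ for all $\rho<\zeta/3$. Together with (10) and (5), this proves the last assertion. ∎

## 10 Conclusions and Future Work

We introduced a distributed recurrence entropy that bounds from below the bit rate of every interactive algorithm with separate sensors. Under Assumptions 1–3, for small balls and long deadlines, it is exponentially larger than recurrence entropy, and a fixed timetable is optimal up to a constant factor. Under Assumptions 1 and 4, it gives the exact limiting number of bits per deadline for all but countably many target sizes. That number is either zero or at least $N\log\frac N{N-1}$, and this gap is sharp.

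Several questions remain. Theorem 2 leaves the coefficient of $N\log(1/\rho)/\tau$ between $1/2$ and $n$. Theorem 3 does not in general describe the critical size $\rho_c$ itself. Finally, our lower bounds require uncoupled agents and transmission times that carry no information. Coupling lets agents signal through the plant, so it would call for a model with finite sensor precision.

## References

[1] G. N. Nair, R. J. Evans, I. M. Y. Mareels and W. Moran, "Topological feedback entropy and nonlinear stabilization," *IEEE Trans. Automat. Control* 49, 2004.

[2] F. Colonius and C. Kawan, "Invariance entropy for control systems," *SIAM J. Control Optim.* 48, 2009.

[3] H. Sibai and E. Mallada, "Recurrence of nonlinear control systems: Entropy and bit rates," arXiv:2311.07425, 2023.

[4] C. Kawan and J.-C. Delvenne, "Network entropy and data rates required for networked control," arXiv:1409.6037, 2014.

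[5] C. Kawan, "Control of chaos with minimal information transfer," arXiv:2003.06935, 2020.

[6] A. S. Matveev and A. V. Savkin, *Estimation and Control over Communication Networks*, Birkhäuser, 2009.

[7] S. Li, T. Tanaka and H. Kim, "Rate lower bounds for multi-sensor networked control and their application to decoder side information," arXiv:2607.04172, 2026.

[8] W. S. Wong and J. Baillieul, "Control communication complexity of distributed actions," arXiv:1201.6527, 2012.

[9] J. Ren, S. Torabi and J. M. Walsh, "A framework for rate efficient control of distributed discrete systems," arXiv:1704.08931, 2017.

[10] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

[11] S. Suda, H. Tanaka and N. Tokushige, "A semidefinite programming approach to a cross-intersection problem with measures," arXiv:1504.00135, 2015.

[12] F. Chang, H. Liu and M. Liu, "A sharp $p$-biased product bound for $r$-cross-intersecting families," arXiv:2606.15618, 2026.

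[13] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.* 28, 1975.

[14] D. Dolgopyat, "Limit theorems for partially hyperbolic systems," *Trans. Amer. Math. Soc.* 356, 2004.

[15] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Math.* 13, 1975.

[16] H. Furstenberg, "The unique ergodicity of the horocycle flow," in *Recent Advances in Topological Dynamics*, Lecture Notes in Math. 318, Springer, 1973.

[17] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.* 36, 1965.
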